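# Infer, Then Best-Respond: Task-Agnostic Inference of $d$ Reward Weights from Passive Observation Costs a Factor $\tilde\Theta(d^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AI agents that cooperate with a new user by estimating her reward weights from her actions and best-responding to the estimate. We ask how much this design loses against the best adaptive policy for the task. There are $T$ episodes, and rewards are hidden and linear in $d$ weights. The user's episodes are i.i.d. draws from an unknown member of a known family, and the agent cannot influence them.

For tasks in which her actions do not change the agent's feature expectations, we show that every such family admits one inference procedure that serves all tasks at once. Its regret is $O(d^2\log^2T)\,(R^*+1/T)$, where $R^*$ is the minimax regret of the task. No identifiability, smoothness or rationality assumption is needed. The factor $d^2$ is optimal in the worst case among procedures whose estimates lie in the convex hull of the possible weights, and some growth with $T$ is unavoidable.

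The general procedure is not efficient. When the weights range over a convex set and the likelihood is log-concave with bounded ratios, the posterior mean achieves the same factor up to logarithms, whereas maximum likelihood can have linear regret. When the user's actions do affect the agent's return, we obtain a similar bound with an additional term of order $\sqrt T$.

## 1 Introduction

An assistant that meets a new user sees what she does, but not what she gains from its help. A common design therefore has two parts. An inference module estimates the user's preferences, and a planner acts as if the estimate were correct. The appeal of this design is reuse: preferences learned once can guide route planning today and scheduling tomorrow. This is also a main motivation for inverse reinforcement learning (IRL) [NR00].

Ghosh, Tschiatschek, Mahdavi and Singla [GTMS19] proposed this design for the problem of minimizing worst-case regret over user types. They bounded the loss of a best response in terms of the distance between the estimate and the truth. Their analysis leaves open whether the resulting agent comes close to the minimax objective. Distance alone cannot settle this. Different preferences may produce the same behavior, and in their experiments the estimation error stays large for some users while the agent performs well. An agent designed for its task can also do things that a best response apparently cannot, such as hedging, or testing only the hypotheses that matter.

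In this paper, we determine the worst-case cost of the design up to logarithmic factors, for users who are observed passively and whose rewards are linear in $d$ weights. The inference module knows the family of possible users but not the task. Its competitor knows the task and is minimax optimal for it. Our contributions are as follows.

- For every family of users, we construct one inference procedure whose regret is $O(d^2\log^2T)\,(R^*+1/T)$ on every task whose feature expectations do not depend on the user's actions (Theorem 2). It thus attains each task's optimal rate in $T$, up to logarithms and the $1/T$ term, without knowing that rate.
- We prove that a factor $\Omega(d^2)$ is necessary for estimates in the convex hull of the possible weights, and that no factor independent of $T$ suffices (Theorem 3).
- For convex type sets with log-concave, bounded-ratio likelihoods, we show that the posterior mean achieves a factor $\tilde O(d^2)$ (Theorem 4). Maximum causal entropy IRL, the method used in [GTMS19], can fail in the same setting (Theorem 1).
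- We extend the upper bound, with an additional $\sqrt T$ term, to tasks in which the user's actions affect the agent's dynamics and rewards (Theorem 5).

## 2 The Problem Setup

As in [GTMS19], $\mathcal A^x$ denotes the user and $\mathcal A^y$ the AI agent. They interact for $T\ge2$ episodes. Logarithms are natural, and $C$ denotes an absolute constant.

### 2.1 The model

A *user model* consists of the following.

- A set $\Omega$ of types.
- For each $\omega\in\Omega$, a vector of reward weights $\theta_\omega\in\mathbb R^d$. These form a bounded set, whose closed convex hull we call $K$.
- For each $\omega\in\Omega$, a distribution $P_\omega$ on a finite set $\mathcal O$. An element of $\mathcal O$ records the states and actions of $\mathcal A^x$ in one episode.

No relation between $\theta_\omega$ and $P_\omega$ is assumed. Types with equal weights may behave differently, and types with different weights may behave identically. No bound below depends on $|\mathcal O|$.

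A *task* is a nonempty compact convex set $M\subset\mathbb R^d$ such that $\langle\theta,m\rangle\in[0,1]$ for all $\theta\in K$ and $m\in M$. The main example is the set of feature expectations of the policies of $\mathcal A^y$ in an episodic MDP, with returns scaled to $[0,1]$. Section 5 allows this set to depend on the behavior of $\mathcal A^x$.

There are two phases.

- **Training phase.** The user model and $T$ are known, and an inference procedure is fixed.
- **Test phase.** A task $M$ and an unknown type $\omega$ are fixed. In episode $t$, agent $\mathcal A^y$ chooses $m_t\in M$ and earns $\langle\theta_\omega,m_t\rangle$, which it does not observe. It then observes $O_t\sim P_\omega$, drawn independently of the past.

### 2.2 Regret of agent $\mathcal A^y$

The loss from choosing $m$ under weights $\theta$ is
$$\Delta_M(\theta,m)=\max_{m'\in M}\langle\theta,m'-m\rangle .$$
It is nonnegative, convex in $\theta$ and affine in $m$.

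**For a known task.** An adaptive policy $\psi$ chooses $\psi_t\in M$ as a function of $O_1,\dots,O_{t-1}$. Randomization does not help, since $M$ is convex. The minimax regret is
$$R^*_T(M)=\inf_\psi\ \sup_{\omega\in\Omega}\ \mathbb E_\omega\sum_{t=1}^T\Delta_M(\theta_\omega,\psi_t).$$
This is an episodic form of the objective in [GTMS19, Eq. (5)], with the infimum taken over all policies that adapt between episodes.

**For an unknown task.** An *inference procedure* $I$ outputs an estimate $u_t\in K$ as a function of $O_1,\dots,O_{t-1}$, possibly at random. It does not depend on $M$. The agent plays a best response $b_t\in\mathrm{BR}_M(u_t):=\arg\max_{m\in M}\langle u_t,m\rangle$, and its regret is
$$\mathrm{Reg}_T(I,M)=\sup_{\omega\in\Omega}\ \mathbb E_\omega\sum_{t=1}^T\Delta_M(\theta_\omega,b_t).$$
All upper and lower bounds below hold for every way of breaking ties.

The standard choice of $I$ can be very poor, even for a user who follows the assumed model exactly.

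**Theorem 1.** *Let $\beta\in[T^{-1/2},1]$. There is a user model with $d=2$, in which $\mathcal A^x$ makes one soft Bellman choice per episode at inverse temperature $\beta$, and a task $M$, with the following properties. We have $R^*_T(M)\le1/T$, while maximum likelihood over $K$ has regret at least $\sqrt T/(32\beta)$.*

In this example maximum likelihood coincides with maximum causal entropy IRL [Zie10]. Its regret is linear in $T$ when $\beta=T^{-1/2}$. The proof is in Appendix A.

## 3 Designing Robust Inference

### 3.1 The price of separating inference from planning

Define
$$\rho(d,T)=\sup_{\text{user models}}\ \inf_I\ \sup_M\ \frac{\mathrm{Reg}_T(I,M)}{R^*_T(M)+1/T}.$$
Three questions organize the paper.

- **Q.1** How large is $\rho(d,T)$? (See Section 3.2.)
- **Q.2** Which procedures achieve it? (See Section 4.)
- **Q.3** What changes when $\mathcal A^x$ affects the task of $\mathcal A^y$? (See Section 5.)

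### 3.2 Guarantees

**Theorem 2.** *For every user model and every $T\ge2$, there is a deterministic inference procedure $I$ such that, for every task $M$,*
$$\mathrm{Reg}_T(I,M)\le C\,d^2\log^2T\,\big(R^*_T(M)+1/T\big).$$

The procedure is given in Section 4.1 and analyzed in Appendix B.

A discounted version follows. Suppose episode $t$ has weight $\gamma^{t-1}$ with $\gamma\in[1/2,1)$, and let $R^*_\gamma$ be the discounted minimax regret. Restart the procedure every $T=\lceil1/(1-\gamma)\rceil$ episodes. Since $\gamma^{T-1}\ge1/4$, we have $R_T^*\le4R^*_\gamma$. Since $\gamma^T\le1/e$, the discounted regret is $O(d^2\log^2T)(R^*_\gamma+1/T)$.

**Theorem 3.**

*(a) If $T\ge d\ge32$, then $\rho(d,T)\ge d^2/400$.*

*(b) If $q\ge8$ is an integer and $T=q^{2q^2}$, then $\rho(2,T)\ge q/(80\log q)$, which is $(\log T)^{1/2-o(1)}$.*

The proof is in Appendix C. Together the two theorems answer Q.1:
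$$d^2/400\ \le\ \rho(d,T)\ \le\ C\,d^2\log^2T\qquad(T\ge d\ge32).$$

The two factors of $d$ have different sources. An estimate may need about $d$ corrections before it suits every task, whereas a policy for one task needs to answer only one question. Each wrong estimate can also cost $d$ times more than it costs that policy, because a best response may accept a risk to which the estimate gives weight $1/d$. The lower bound makes both effects occur together.

## 4 Inference Procedures

### 4.1 Procedure SoftCut

The procedure maintains a log-concave distribution on $K$ and outputs its mean. It receives no feedback from the real task, so it creates feedback by simulation. For each candidate weight vector $z$, it finds a task on which the current estimate would serve $z$ worst. It then simulates a near-minimax policy for that task on the incoming observations. If this policy persistently disagrees with the best response, the disagreement gives a halfspace that the true weights satisfy up to a small expected error.

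**Ingredients.** Let $\eta=1/1000$. For each task $M$, put
$$r(M)=R_T^*(M)+1/T,\qquad\lambda(M)=\eta/r(M),\qquad D_M=\lambda(M)\,\Delta_M ,$$
and fix a policy $\psi^M$ with worst-case regret at most $r(M)$. The worst scaled loss of an estimate $u$ for weights $\theta$ is
$$\ell(\theta,u)=\sup\{D_M(\theta,b):\ M\text{ a task},\ b\in\mathrm{BR}_M(u)\}.$$

Let $Z\subset K$ be a set such that every $\theta\in K$ has some $z\in Z$ with $\theta-z\in T^{-2}(K-K)$. The usual volume argument gives such a set with $|Z|\le(3T^2)^d$. For a distribution $\mu$ on $K$, let $\sigma_\mu(v)$ be the standard deviation of $\langle\theta,v\rangle$ for $\theta\sim\mu$. Densities are taken on the affine hull of $K$. If $K$ is a single point, there is nothing to infer.

**Algorithm 1 (SoftCut).**

1. Set $F\equiv0$ on $K$, and $w(z)=1$ for all $z\in Z$.
2. Begin an *epoch*. Let $\mu$ have density proportional to $e^{-F}$ on $K$, let $u$ be its mean, and let $W=\sum_zw(z)$. For each $z\in Z$:
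   - choose a task $M_z$ and $b_z\in\mathrm{BR}_{M_z}(u)$ with $D_{M_z}(z,b_z)\ge\ell(z,u)-1/T$;
   - start a *run* for $z$, meaning a fresh copy of $\psi^{M_z}$ together with a vector $v=0$.
3. Output $u$ for the next episode. For each $z\in Z$:
   - let $m$ be the next action of its run, add $\lambda(M_z)(m-b_z)$ to $v$, and give the run this episode's observation;
   - if $\sigma_\mu(v)\ge1$, the run *fires*: record the cut $p(\theta)=\max\{0,\langle u-\theta,v\rangle\}/\sigma_\mu(v)$ with weight $w(z)$, double $w(z)$, and start a new run for $z$.
4. If $\sum_zw(z)<2W$, go to step 3. Otherwise the epoch is *completed*. Add to $F$ the weighted average of the cuts recorded in it, discard all runs, and go to step 2.

The weights $w$ serve an important purpose. Among exponentially many simulated tasks, some will give wrong cuts by chance. A weighted average of cuts has small expected error regardless of their number. Doubling ensures that a candidate whose runs keep firing soon dominates this average.

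SoftCut is not efficient, since it uses a large net and near-minimax policies for many tasks. Under more structure, a familiar estimator suffices.

### 4.2 Procedure PosteriorMean

Suppose that types are identified with their weights and fill a compact convex set, so that $\Omega=K$. Suppose also that, for every $o\in\mathcal O$, the function $\theta\mapsto\log P_\theta(o)$ is concave and varies by at most $B$ over $K$. PosteriorMean outputs the mean of the posterior under the uniform prior on $K$.

**Theorem 4.** *Under these assumptions, for every task $M$,*
$$\mathrm{Reg}_T(\mathrm{PosteriorMean},M)\le C\,d^2\log^2\!\big((B+2)T\big)\,R^*_T(M).$$

The proof is in Appendix D. The assumptions cover Boltzmann choices and Bradley–Terry comparisons with bounded linear rewards. They also cover soft Bellman users in finite-horizon MDPs with deterministic transitions, where a trajectory from $s_0$ has probability $\exp(\langle\theta,\text{features}\rangle-V_\theta(s_0))$ with $V_\theta(s_0)$ convex in $\theta$. In the example of Theorem 1, replacing the maximizer of the likelihood by the mean lowers the regret to $O(\log^2T/T)$.

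An approximate mean is enough. Let $u$ be the mean of the posterior $\mu$. The proof is unchanged, apart from constants, for any $u'\in K$ with $|\langle u'-u,v\rangle|\le\sigma_\mu(v)/20$ for all $v$. By Markov's inequality, the average of $400\,dT^2$ independent posterior samples has this property with probability at least $1-T^{-2}$. Log-concave sampling [LV07] therefore gives a polynomial-time implementation under the usual oracle access to $K$ and the likelihood, at an additive cost $O(1/T)$ in regret.

## 5 Users Who Affect the Agent's Task

We now allow the actions of $\mathcal A^x$ to change the transitions and rewards of $\mathcal A^y$. We still assume that $\mathcal A^y$ does not affect $\mathcal A^x$. The episodic gathering game of [GTMS19] has this form, with the collision and proximity costs as a feature of known weight.

Let $\pi$ range over mixtures of the finitely many deterministic within-episode policies of $\mathcal A^y$. These may react to the user's moves as they occur. An *interactive task* $\phi$ specifies the expected feature vector $\phi(\pi,o)$ given the user's trajectory $o$, with $\langle\theta,\phi(\pi,o)\rangle\in[0,1]$ for $\theta\in K$. The return for type $\omega$ is $\langle\theta_\omega,\mathbb E_{o\sim P_\omega}\phi(\pi,o)\rangle$. Regret is measured against the best $\pi$ for that type, and $R^*_T(\phi)$ is the minimax regret over all adaptive choices of $\pi_1,\dots,\pi_T$.

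The inference procedure now outputs a pair $(u_t,\hat P_t)$, and the agent maximizes $\langle u_t,\mathbb E_{o\sim\hat P_t}\phi(\pi,o)\rangle$. Let $N$ be the size of a subfamily of $\{P_\omega\}$ that covers the family to within $1/T$ in total variation.

**Theorem 5.** *For every user model, there is an inference procedure with $u_t\in K$ and $\hat P_t\in\{P_\omega\}$ whose regret on every interactive task $\phi$ is at most*
$$C\,d^2\log^2T\,\Big(R^*_T(\phi)\log T+\sqrt{T\log(NT)}\Big).$$

The proof is in Appendix E. If $P_\omega$ is a Lipschitz function of $\theta_\omega$, as it is for a soft Bellman user in a fixed MDP, then $\log N=O(d\log T)$. We do not know whether the additive term is necessary.

## 6 Related Work

**Adapting to unknown users.** The architecture and the minimax objective come from [GTMS19], which in turn builds on type-based cooperation [NRGS15]. In assistance games [HDAR16, ABJRH26], the user may respond to the agent. That lies outside our model.

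**Inverse reinforcement learning.** Rewards are generally not identified by behavior [NR00, CCS21]. Transfer guarantees are known under conditions on the environments or on the behavioral model [SK24, HLBK26], and fast rates are known for entropy-regularized IRL [SK26]. Ramachandran and Amir [RA07] showed that best-responding to the posterior mean is Bayes optimal. Lazzati and Metelli [LM25] plan with the centroid of a set of feasible rewards. Theorem 4 gives the mean a different kind of guarantee: it holds for the worst type, from finite data, and relative to the optimum of each task.

**Predicting and then optimizing.** Plug-in and decision-focused methods have been compared in several settings [EG22, HKM22, CHLL22]. Bickel and Ritov [BR03] study estimators that can be plugged into many functionals. U-calibration [KPST23] gives one forecast sequence with low regret for all bounded decision problems, with a bound common to all of them. We are not aware of an earlier bound on the ratio to each task's own minimax regret that holds for arbitrary statistical models.

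**Cutting planes.** Our closest technical sources are in contextual search and recommendation. Gollapudi et al. [GGK+21] cut at a centroid along the difference between the user's optimal action and the learner's action, and obtain regret $O(d\log T)$. Later work improves this [CGG+26]. Paes Leme, Podimata and Schneider [PPS22] handle corrupted feedback by updating a log-concave density. We borrow both ideas, as well as the weight doubling of Clarkson [Cla95]. In contextual recommendation, the learner sees the task and receives feedback on it. Here it receives neither, and its cuts come from simulated policies for tasks that may never occur.

## 7 Conclusions

For a passively observed user from a known family with linear rewards, separating inference from planning costs a factor $\tilde\Theta(d^2)$ in the worst case, on tasks that her actions do not alter. This holds whether or not her preferences can be identified. The choice of estimate matters: maximum likelihood can fail in cases where the posterior mean is provably near-optimal.

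Three questions remain. We do not know the exact power of $\log T$. We do not know whether $d^2$ is also necessary under the assumptions of Theorem 4. Finally, we have no efficient procedure with a comparable guarantee for soft Bellman users with random transitions.

## Appendix A: Proof of Theorem 1

Let the weights be $(1,x)$ with $x\in[0,1]$. In each episode the user chooses $a\in\{0,1\}$, with $\Pr(a=1)=e^{\beta x}/(1+e^{\beta x})$. The task is to choose $g\in[0,1]$, with return $\frac12+\frac g2(T^{-2}-x)$. Always choosing $g=0$ has regret at most $1/T$.

Let the true value be $x=1/(\beta\sqrt T)$. After $n\ge1$ observations, the maximum likelihood estimate is $0$ whenever at most $n/2$ of them equal $1$. For a fair coin this event has probability at least $1/2$.

The KL divergence from $n\le T$ fair coins to the true law is
$$n\log\cosh(\beta x/2)\le n(\beta x)^2/8\le1/8.$$
By Pinsker's inequality, the event therefore has probability at least $1/4$ under the true law. On this event the unique best response is $g=1$, which loses $(x-T^{-2})/2\ge x/4$. Summing over episodes $2,\dots,T$ gives regret at least $(T-1)x/16\ge\sqrt T/(32\beta)$. ∎

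## Appendix B: Proof of Theorem 2

We first establish two lemmas, which are also used for Theorem 4. In both, $\mu$ has a log-concave density $f$ on $K$ and mean $u$. We write $\sigma=\sigma_\mu$ and $J(\theta)=\log(\sup f/f(\theta))$.

### B.1 Log-concave distributions

We use the following facts from [LV07, Section 5]. Linear images of log-concave distributions are log-concave. If $X$ is a real log-concave variable with mean $0$ and variance $1$, then:

- its density is at most $1$;
- both $\Pr(X\ge0)$ and $\Pr(X\le0)$ are at least $1/e$;
- $\Pr(|X|>s)\le e^{1-s}$ for all $s\ge0$.

**Lemma 6.** *For every $v\in\mathbb R^d$:*

*(a) $\mu\{\theta:\langle u-\theta,v\rangle\ge\sigma(v)/10\}\ge1/4$.*

*(b) $|\langle\theta-u,v\rangle|\le(6d+J(\theta))\,\sigma(v)$ for every $\theta\in K$ with $f(\theta)>0$.*

*Proof.* If $\sigma(v)=0$, then $\langle\cdot,v\rangle$ is constant on $K$ and both claims hold. So assume $\sigma(v)=1$. The probability in (a) is at least $1/e-1/10>1/4$.

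For (b), replace $v$ by $-v$ if necessary, so that $h=\langle\theta-u,v\rangle\ge0$. The set $A=\{y\in K:\langle y-u,v\rangle\ge0\}$ has $\mu(A)\ge1/e$. By log-concavity,
$$\mu\Big(\frac{\theta+A}2\Big)\ge2^{-d}\int_A\sqrt{f(\theta)f(y)}\,dy\ge2^{-d}e^{-J(\theta)/2}\mu(A).$$
Every point $y$ of $(\theta+A)/2$ has $\langle y-u,v\rangle\ge h/2$, so the left side is at most $e^{1-h/2}$. Hence $h\le4+2d\log2+J(\theta)\le6d+J(\theta)$. ∎

### B.2 Comparing a best response with other actions

**Lemma 7.** *Let $M$ be a task, $b\in\mathrm{BR}_M(u)$, $m_1,\dots,m_k\in M$ and $\lambda>0$. Put*
$$v=\lambda\sum_{i\le k}(m_i-b),\qquad\mathcal E(\theta)=\lambda\sum_{i\le k}\Delta_M(\theta,m_i).$$
*Then, for $\theta\in K$ with $f(\theta)>0$:*

*(i) $\langle u-\theta,v\rangle\le\mathcal E(\theta)$.*

*(ii) $\sigma(v)\le40\int\mathcal E\,d\mu$.*

*(iii) $k\lambda\,\Delta_M(\theta,b)\le\mathcal E(\theta)+(6d+J(\theta))\,\sigma(v)$.*

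*Proof.* Since $b$ is a best response to $u$, we have $\langle u,v\rangle\le0$. Also $\langle\theta,b-m_i\rangle\le\Delta_M(\theta,m_i)$. These two inequalities give (i).

By (i) and Lemma 6(a), the nonnegative function $\mathcal E$ is at least $\sigma(v)/10$ on a set of measure at least $1/4$. This gives (ii).

Finally, $k\lambda\Delta_M(\theta,b)=\mathcal E(\theta)+\langle\theta,v\rangle\le\mathcal E(\theta)+\langle\theta-u,v\rangle$, and Lemma 6(b) gives (iii). ∎

### B.3 The number of epochs

Fix the true type and write $\theta^*$ for its weights. Let $n\le T$ be the number of completed epochs, and let $F_j$ be the function $F$ after $j$ of them. Each cut is convex and nonnegative, hence so is $F_j$, and every $\mu$ is log-concave. Put
$$L=10\,d\log T,\qquad S_j=L+F_j(\theta^*).$$
The sequence $S_j$ is nondecreasing. Since $F_j\ge0$, throughout epoch $j+1$ we have
$$6d+J(\theta^*)\le S_j.\tag{1}$$

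For a run $r$ of candidate $z$, let $\mathcal E_r(\theta)$ be the sum of $D_{M_z}(\theta,m)$ over its actions $m$. A run is an initial segment of an execution of $\psi^{M_z}$ on fresh observations. Therefore
$$\mathbb E\big[\mathcal E_r(\theta^*)\mid\text{history when }r\text{ starts}\big]\le\eta.\tag{2}$$
If $r$ fires, then $\sigma(v)\ge1$, and Lemma 7(i) shows that its cut satisfies
$$p_r\le\mathcal E_r\le T^2\quad\text{on }K.\tag{3}$$
The last inequality uses $D_M\le\eta T$.

**Lemma 8.** *We have $n\le50S_n$ and $\mathbb E\,S_n^2\le2L^2$.*

*Proof.* Let $V_j$ be the average of $e^{-F_j}$ over $K$. By Lemma 6(a), each cut satisfies
$$\int e^{-p}\,d\mu\le1-\tfrac14\big(1-e^{-1/10}\big)\le e^{-1/50}.$$
By convexity of the exponential, the same bound holds for a weighted average of cuts. Thus $V_n\le e^{-n/50}$.

By (3), $F_n\le T^3$ on $K$. Convexity then gives $F_n\le F_n(\theta^*)+1$ on the set $\theta^*+T^{-3}(K-\theta^*)$. Hence
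$$V_n\ge T^{-3d}e^{-F_n(\theta^*)-1}\ge e^{-S_n},$$
which proves $n\le50S_n$.

For the second claim, let $\xi_j=S_{j+1}-S_j$ if epoch $j+1$ is completed, and $\xi_j=0$ otherwise. By Lemma 6(b) and (1), every cut of this epoch has $p(\theta^*)\le S_j$. So $\xi_j\le S_j$.

We next bound the mean of $\xi_j$. Give each run the weight $w_r=w(z)$ that its candidate has when the run starts. The initial runs of the epoch have total weight $W$. Every later run replaces a fired run of half its weight. Before the last episode of the epoch, the fired weight equals the increase in $\sum_zw(z)$, which is less than $W$. So the runs that take a step in this epoch have total weight at most $3W$.

If the epoch is completed, its fired weight is at least $W$. By (3), we always have
$$\xi_j\le\frac1W\sum_rw_r\,\mathcal E_r(\theta^*).$$
Whether a run starts, and with what weight, is determined by the history at its start. So (2) gives
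$$\mathbb E\big[\xi_j\mid\text{history at the end of epoch }j\big]\le3\eta .$$

Since $\xi_j\le S_j$, we have $S_{j+1}^2-S_j^2\le3S_j\xi_j$. Summing over epochs and using $n+1\le51S_n$,
$$\mathbb E\,S_n^2\le L^2+9\eta\,\mathbb E\sum_{j=0}^nS_j\le L^2+459\,\eta\,\mathbb E\,S_n^2 .$$
The variable $S_n$ is bounded and $459\eta<1/2$, so $\mathbb E\,S_n^2\le2L^2$. ∎

### B.4 Completing the proof

Choose $z\in Z$ with $\theta^*-z\in T^{-2}(K-K)$. Returns lie in $[0,1]$, so for every task $M$ and every $m\in M$,
$$|D_M(\theta^*,m)-D_M(z,m)|\le\eta T\cdot2T^{-2}\le1/T .$$
By the choice of $(M_z,b_z)$, in every episode
$$\ell(\theta^*,u)\le\ell(z,u)+1/T\le D_{M_z}(\theta^*,b_z)+3/T.\tag{4}$$
Each episode belongs to exactly one run of $z$. We bound the number of these runs and the loss during each.

**Number of runs.** An epoch multiplies the total weight by less than $4$. So $w(z)\le|Z|\,4^{n+1}$ at the end. Since $\log_2|Z|\le L$, candidate $z$ fires at most $L+2(n+1)$ times. Its number of runs $\nu$ therefore satisfies
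$$\nu\le L+3(n+1)\le154\,S_n .$$

**Loss during a run.** Consider a run $r$ of $z$ that lasts $k$ episodes. It had not fired after $k-1$ episodes, so its vector then had $\sigma(v)<1$. Lemma 7(iii) and (1) give
$$(k-1)\,D_{M_z}(\theta^*,b_z)\le\mathcal E_r(\theta^*)+S_n .$$

For the remaining episode, consider the first action $\psi_1^{M_z}$, which uses no data. Its scaled loss is at most $\eta$ for every type, and hence on all of $K$ by convexity. Lemma 7(ii) and (iii), applied to this single action, give
$$D_{M_z}(\theta^*,b_z)\le\eta+40\eta S_n\le S_n .$$
So the sum of $D_{M_z}(\theta^*,b_z)$ over the run is at most $\mathcal E_r(\theta^*)+2S_n$.

Combining this with (4), (2) and Lemma 8,
$$\mathbb E\sum_{t=1}^T\ell(\theta^*,u_t)\le3+\eta\,\mathbb E\nu+2\,\mathbb E[\nu S_n]\le3+462\,\mathbb E\,S_n^2\le1000L^2 .$$
For every task $M$ and every $b_t\in\mathrm{BR}_M(u_t)$, we have $\Delta_M(\theta^*,b_t)\le\ell(\theta^*,u_t)\,r(M)/\eta$. This proves the theorem with $C=10^8$. ∎

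## Appendix C: Proof of Theorem 3

### C.1 Dependence on the dimension

Let $k=\lfloor d/2\rfloor\ge16$. A type is a pair $(c,i)\in\{0,1\}^k\times[k]$. Its weights are $(c,e_i)$, padded with a zero if $d$ is odd. In each episode the user is placed in a uniformly random state $j\in[k]$ and takes action $c_j$. The observation is $(j,c_j)$, so nothing is ever learned about $i$.

Write points of $K$ as $(u',u'')$. The coordinates of $u''$ sum to $1$, so every affine function on $K$ is the restriction of a linear one. For $(s,y)\in\{0,1\}^k\times[k]$, let $M_{s,y}$ be the convex hull of the following actions, each with return $1-\text{cost}$.

| Action | Cost at $(u',u'')$ |
|---|---|
| guess | $\frac{16}{k^2}\sum_j\lvert u'_j-s_j\rvert$ |
| claim $j$, for $j\in[k]$ | $1-\lvert u'_j-s_j\rvert$ |
| gamble | $u''_y$ |

Because $s$ is binary, these costs are affine on $K$, and they lie in $[0,1]$. Every type has an action of cost zero: guess if $c=s$, and otherwise claim any $j$ with $c_j\ne s_j$. So for every type, loss equals cost.

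**An agent that knows the task.** Play guess until some observation shows $c_j\neq s_j$, and play claim $j$ from then on. If $c=s$, this has no regret. If $c$ and $s$ differ in a fraction $\delta>0$ of the coordinates, then guess costs $16\delta/k$ and is played at most $1/\delta$ times in expectation. Thus $R^*_T(M_{s,y})\le16/k$.

**Any inference procedure.** Draw $(s,y)$ uniformly, and let the type be $(s,y)$ and the task $M_{s,y}$. Fix $t\le k/2+1$, and condition on the observations and on the estimate $u_t=(u',u'')$. Then $y$ and the unseen bits of $s$ are independent and uniform.

- At most $k/4$ coordinates of $u''$ are at least $4/k$. So gamble costs less than $4/k$ at $u_t$ with probability at least $3/4$.
- There are $h\ge k/2$ unseen bits. Flipping all of them changes the sum of $|u'_j-s_j|$ over these bits from $a$ to $h-a$. So with probability at least $1/2$ this sum is at least $k/4$, and guess costs at least $4/k$ at $u_t$.

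With probability at least $3/8$ both events occur. Every best response is then a mixture of gamble and the claims, all of which cost $1$ for type $(s,y)$.

Summing over $t$, the expected regret is at least $3k/16$, so this holds for some fixed $(s,y)$. Since $T\ge k$,
$$\rho(d,T)\ge\frac{3k/16}{17/k}\ge\frac{d^2}{400}.\qquad∎$$

### C.2 Dependence on the number of episodes

For $j=1,\dots,q^2$, put $x_j=q^{-j}$, $c_j=q^{-j-1}$ and $n_j=q^{2j}$. Type $j$ has weights $(1,x_j)$. In each episode it shows the symbol $j$ with probability $1/n_j$, and a blank otherwise. Type $0$ has weights $(1,0)$ and shows only blanks.

Fix an inference procedure. When all observations are blank, let $p_j$ be the expected fraction of the first $n_j$ episodes in which its estimate of $x$ exceeds $c_j$.

**Case 1: $p_j\le1/2$ for some $j$.** The task is to choose $g\in[0,1]$, with return $\frac12+g(x-2c_j)$. Consider the policy that plays $g=1$ during the first $\lceil n_j\log q\rceil$ episodes and after seeing a symbol $i\le j$, and plays $g=0$ otherwise.

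- For type $0$ and types $i>j$, its regret is at most $2c_j\lceil n_j\log q\rceil\le4q^{j-1}\log q$.
- For types $1\le i\le j$, its regret is at most $x_in_i(1-1/n_i)^{n_j\log q}\le q^{j-1}$.

So $R^*_T+1/T\le5q^{j-1}\log q$.

Under type $j$, the first $n_j$ observations are all blank with probability at least $1/4$. An estimate of at most $c_j$ leads to $g=0$, which loses at least $x_j/2$. The procedure therefore has regret at least $n_jx_j/16=q^j/16$. The ratio is at least $q/(80\log q)$.

**Case 2: $p_j>1/2$ for all $j$.** The task is to choose $g\in[0,1]^{q^2}$, with return $\frac12+\sum_jg_jx_j(x-c_j)$. Consider the policy that plays $g=0$ until a symbol reveals the type, and plays optimally afterwards. It has no regret for type $0$. For type $i\ge1$, its regret is at most $n_ix_i\sum_{j\ge i}x_j\le2$.

Under type $0$, the procedure has regret at least $\sum_jp_jn_jx_jc_j>q/2$. The ratio is at least $q/6$. ∎

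## Appendix D: Proof of Theorem 4

Fix the true weights $\theta^*$, a task $M$, a number $R>R^*_T(M)$ and a policy $\psi$ with worst-case regret at most $R$. Put $\Gamma=(B+2)T$. Let $f_t$ be the posterior density after $t$ episodes, relative to the uniform probability measure on $K$. Its mean is $u_{t+1}$.

**The posterior is not too concentrated.** The function $\log f_t$ is concave and varies by at most $\Gamma$. For any $\theta\in K$, it is therefore at least $\log f_t(\theta)-1$ on $\theta+\Gamma^{-1}(K-\theta)$. This set has uniform measure at least $\Gamma^{-d}$. Hence $\sup f_t\le e\Gamma^d$.

**Periods.** Let $\tau_k$ be the first $t$ with $f_t(\theta^*)\ge2^k$, so that $\tau_0=0$. Period $k$ consists of the times $t<T$ with $\tau_k\le t<\tau_{k+1}$. By the bound above, only $O(d\log\Gamma)$ values of $k$ can occur.

Fix $k$ and condition on the history at $\tau=\tau_k$. Start a fresh copy of $\psi$ at this time, and let $m_{t+1}$ be its action in episode $t+1$. Let $g_t$ be the mean of $\Delta_M(\theta,m_{t+1})$ for $\theta\sim f_t$.

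Let $Q$ be the law of the later observations when a type is drawn from $f_\tau$. Under $Q$, the posterior at time $t$ is again $f_t$. So $\sum_t\mathbb E_Qg_t$ is an average of regrets of $\psi$, and is at most $R$.

By Bayes' rule, the likelihood ratio of the true law to $Q$ on episodes $\tau+1,\dots,t$ is $f_t(\theta^*)/f_\tau(\theta^*)$. This is less than $2$ whenever $t$ belongs to period $k$. Consequently,
$$\mathbb E\sum_{t\in\text{period }k}g_t\le2R,\qquad\mathbb E\sum_{t\in\text{period }k}\Delta_M(\theta^*,m_{t+1})\le R .$$

**Times with $f_t(\theta^*)\ge\Gamma^{-2}$.** Here $J(\theta^*)\le1+(d+2)\log\Gamma$. Lemma 7(ii) and (iii), applied to the single action $m_{t+1}$, give
$$\Delta_M(\theta^*,b_{t+1})\le\Delta_M(\theta^*,m_{t+1})+O(d\log\Gamma)\,g_t .$$
Summing over periods, these times contribute $O(d^2\log^2\Gamma)\,R$ in expectation.

**The remaining times.** We have $\mathbb E[1/f_t(\theta^*)]=1$, so $f_t(\theta^*)<\Gamma^{-2}$ has probability at most $\Gamma^{-2}$. We always have $J(\theta^*)\le BT$, and the first action $\psi_1$ has loss at most $R$ on all of $K$. Lemma 7 applied to $\psi_1$ gives
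$$\Delta_M(\theta^*,b_{t+1})\le R+40(6d+BT)R=O(d\,\Gamma R).$$
These times contribute at most $T\,\Gamma^{-2}\cdot O(d\,\Gamma R)=O(dR)$.

Letting $R$ decrease to $R^*_T(M)$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

We use the minimum distance estimate [DL01, Chapter 6]. Given $N$ candidate distributions and a sample from $P$, it returns a candidate $\hat P$ with
$$\mathrm{TV}(\hat P,P)\le3\min_i\mathrm{TV}(P_i,P)+2\delta .$$
Here $\delta$ is the largest error of the empirical measure on a fixed family of at most $N^2$ events. Apply this to the cover from Section 5. By Hoeffding's inequality, for $n\le T$, any sample of size at least $n/2$ gives
$$\mathrm{TV}(\hat P,P_\omega)\le\varepsilon_n:=C\sqrt{\log(NT)/n}$$
with probability at least $1-T^{-2}$.

**The procedure.** The output in the first episode is arbitrary. For each $n=2,4,8,\dots$ with $n\le T$, proceed as follows in episodes $n,\dots,2n-1$.

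1. Compute $\hat P$ from the first $n-1$ episodes.
2. Let $\Omega_n=\{\omega:\mathrm{TV}(\hat P,P_\omega)\le\varepsilon_n\}$, which is nonempty.
3. Run SoftCut for the user model restricted to $\Omega_n$, with horizon $n$, and output its estimate together with $\hat P$.

None of these steps depends on $\phi$.

**Analysis.** Condition on the first $n-1$ episodes, and suppose that the true type lies in $\Omega_n$. The set $M=\{\mathbb E_{o\sim\hat P}\,\phi(\pi,o)\}_\pi$ is a task in the sense of Section 2, and the agent best-responds within it.

For every $\omega\in\Omega_n$ and every $\pi$, the return in $M$ differs from the true return by at most $\varepsilon_n$. So the two losses differ by at most $2\varepsilon_n$ per episode. Running a near-minimax policy for $\phi$ for $n$ episodes shows that, in the restricted model,
$$R^*_n(M)\le R^*_T(\phi)+2n\varepsilon_n .$$
By Theorem 2, the true regret in these episodes is at most
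$$C\,d^2\log^2T\,\big(R^*_T(\phi)+2n\varepsilon_n+1\big)+2n\varepsilon_n .$$
The event that the true type lies outside $\Omega_n$ adds at most $n/T^2$.

There are at most $\log_2T$ values of $n$, and $\sum_nn\varepsilon_n=O\big(\sqrt{T\log(NT)}\big)$. Summing over them, and adding $1$ for the first episode, proves the theorem. ∎
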